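# A SHORT CONVERGENCE PROOF FOR BEST RESPONSE DYNAMICS IN CONTINUOUS CONCAVE–CONVEX ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For zero-sum games with a continuous concave–convex payoff on compact convex subsets of Euclidean spaces, Hofbauer and Sorin proved that the duality gap is absolutely continuous and decays exponentially along the best response dynamics. We give a short, self-contained proof of their theorem under the same hypotheses. The decay comes from one convexity inequality, applied backward in time along a chord of the trajectory. No directional derivative of the payoff, envelope theorem or analysis of faces is needed.

*Mathematics Subject Classification.* Primary: 34A60, 91A05; Secondary: 91A22.

*Key words and phrases.* Best response dynamics, duality gap, saddle function, minmax theorem.

**1. Introduction.** This note concerns the dynamical approach to the minmax theorem. That approach includes Brown's fictitious play [4], whose convergence in matrix games is due to Robinson [12], and its continuous time version, the best response dynamics [6]. For matrix games, the duality gap decays exponentially along these dynamics (Brown [4], Harris [7], Hofbauer [8]). Hofbauer and Sorin [9] extended this to all continuous concave–convex payoffs on compact convex sets in finite dimension. Later, Barron, Goebel and Jensen [3] studied payoffs that are not concave–convex, and Ghosh [5, Theorem 4.1] obtained exponential decay of the gap in socially concave games with equal adjustment speeds.

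The difficulty in [9] is that the payoff need not be differentiable, nor even Lipschitz near the boundary. The proof there follows the trajectory through the faces of the strategy sets, establishes a chain rule for one-sided derivatives, deduces an envelope theorem, and then estimates the resulting directional derivatives.

Here the payoff is never differentiated. We write the current state *exactly* as a convex combination of an earlier state and an average of the best responses played in between. As the earlier time approaches the present, this average tends to the current best response, at almost every time. Convexity and continuity of the payoff then give the differential inequality at once (section 4). The same identity shows that the gap is locally Lipschitz outside finitely many times, and it yields a direct proof that solutions exist (section 3).

Several ingredients are known. The Lyapunov function is that of [4], [7], [8], [9], written with the function of Nikaidô and Isoda [11]. Freezing the current best response is the first step of the envelope argument in [9, Lemma 4]. The dimension count in Lemma 2 below is adapted from [9, Corollary 2]. The backward use of convexity has discrete precedents in the "be the leader" inequality of Kalai and Vempala [10], and in the remark of Abernethy, Lai and Wibisono [1, Appendix B] that the implicit Euler scheme decreases the gap in matrix games. Our comparison of proofs is with [9]. We have not examined the proofs in [3] and [5], and cannot exclude some overlap with them.

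**2. The main result.** The strategy sets $X$ and $Y$ are nonempty compact convex subsets of finite dimensional Euclidean spaces. The payoff $U:X\times Y\to\mathbb R$ is continuous, concave in the maximizer's variable $x$ and convex in the minimizer's variable $y$. Put
$$A(y)=\max_{x\in X}U(x,y),\qquad B(x)=\min_{y\in Y}U(x,y),\qquad V(x,y)=A(y)-B(x). \tag{1}$$
The *duality gap* $V$ vanishes exactly on the set $S$ of saddle points of $U$. Write $\mathrm{BR}_1(y)$ and $\mathrm{BR}_2(x)$ for the sets on which the maximum and the minimum in (1) are attained. The *best response dynamics* is
$$\dot x\in \mathrm{BR}_1(y)-x,\qquad \dot y\in \mathrm{BR}_2(x)-y. \tag{2}$$
By a *solution* we mean a path $z=(x,y):[0,\infty)\to X\times Y$, absolutely continuous on bounded intervals, for which (2) holds almost everywhere. For a solution $z$, set $v(t)=V(z(t))$.

**Theorem** (Hofbauer and Sorin [9]). *(i) Every point of $X\times Y$ is the initial point of a solution of (2).*

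*(ii) For every solution, $v$ is absolutely continuous on $[0,\infty)$, and*
$$\dot v(t)\le -v(t)\quad\text{for almost all } t, \tag{3}$$
$$v(t)\le e^{-t}v(0)\quad\text{for all } t\ge0. \tag{4}$$
*Consequently the game has a value, and $S=\operatorname{Argmax}B\times\operatorname{Argmin}A$ is nonempty. Moreover, $S$ is a uniform global attractor: for each $\varepsilon>0$ there is $T$ such that $d(z(t),S)\le\varepsilon$ for all solutions $z$ and all $t\ge T$.*

We treat the two players together. Let $Z=X\times Y\subset\mathbb R^n$, and for $c=(a,b)$ and $z=(x,y)$ in $Z$ let
$$\Phi(c,z)=U(a,y)-U(x,b).$$
Then $\Phi$ is continuous, concave in $c$ and convex in $z$, and $\Phi(c,c)=0$. Also
$$V(z)=\max_{c\in Z}\Phi(c,z),\qquad \mathrm{BR}(z):=\mathrm{BR}_1(y)\times\mathrm{BR}_2(x)=\operatorname*{Argmax}_{c\in Z}\Phi(c,z).$$
Hence $V$ is convex and nonnegative, and it is continuous because $\Phi$ is uniformly continuous. The dynamics (2) reads $z+\dot z\in\mathrm{BR}(z)$. In particular, solutions are Lipschitz with constant $D=\operatorname{diam}Z$.

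Part (i) is proved in section 3.3 and part (ii) in section 4.1. Besides basic real analysis, we use one textbook fact: a finite convex function on an open convex subset of a finite dimensional affine space is locally Lipschitz [13, Theorem 10.4].

**3. Properties of the trajectories.**

**3.1. Averages of best responses.** For a Lipschitz path $z:[0,\infty)\to\mathbb R^n$ and $0\le s<t$, define
$$m(s,t)=\frac{e^tz(t)-e^sz(s)}{e^t-e^s}.$$
Equivalently,
$$z(t)=\lambda z(s)+(1-\lambda)\,m(s,t),\qquad \lambda=e^{s-t}\in(0,1). \tag{5}$$

**Lemma 1.** *(a) If a closed convex set contains $z+\dot z$ almost everywhere on $[s,t]$, then it contains $m(s,t)$. In particular, $m(s,t)\in Z$ when $z$ is a solution.*

*(b) If $z$ is differentiable at $t>0$, then $m(s,t)\to z(t)+\dot z(t)$ as $s\uparrow t$.*

*Proof.* The derivative of $e^rz(r)$ is $e^r(z(r)+\dot z(r))$. So $m(s,t)$ is the mean of $z+\dot z$ for the probability measure $e^r\,dr/(e^t-e^s)$ on $[s,t]$, which gives (a). For (b), divide the numerator and the denominator of $m(s,t)$ by $t-s$. □

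**3.2. Regularity of the gap.**

**Lemma 2.** *For every solution there is a finite set $F$ such that $v$ is locally Lipschitz on $(0,\infty)\setminus F$.*

*Proof.* Let $E_t$ be the affine hull of $z([0,t])$. These spaces increase with $t$, so they are locally constant outside the finite set $F$ of times at which their dimension jumps.

Fix $t>0$ outside $F$. Choose a basis of $E_t-z(t)$ consisting of vectors $h_i=z(s_i)-z(t)$ with $s_i<t$. The set $Z$ contains $z(s_i)=z(t)+h_i$. It also contains $m(s_i,t)$, which by (5) equals $z(t)-\theta_ih_i$ for some $\theta_i>0$. Being convex, $Z$ therefore contains a neighborhood of $z(t)$ in $E_t$. Thus the convex function $V$ is Lipschitz near $z(t)$ in $E_t$. At times close to $t$, the Lipschitz path $z$ stays in $E_t$, so $v$ is Lipschitz near $t$. □

**3.3. Existence.** In [9], part (i) is deduced from the general theory of differential inclusions [2]. To keep this note self-contained, we carry out the usual approximation by polygons, using Lemma 1 to pass to the limit.

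*Proof of the Theorem, part (i).* Fix $z_0\in Z$. For $\delta>0$, let $z_\delta(0)=z_0$ and define successively, for $k=0,1,\dots$,
$$z_\delta(k\delta+r)=e^{-r}z_\delta(k\delta)+(1-e^{-r})c_k,\qquad 0\le r\le\delta,$$
with any choice of $c_k\in\mathrm{BR}(z_\delta(k\delta))$. The path $z_\delta$ stays in $Z$ and satisfies $z_\delta+\dot z_\delta=c_k$ on $(k\delta,(k+1)\delta)$, so it is $D$-Lipschitz. By the Arzelà–Ascoli theorem, along some sequence $\delta\to0$ these paths converge locally uniformly to a Lipschitz path $z$ in $Z$ with $z(0)=z_0$.

Let $z$ be differentiable at $t>0$, and let $\varepsilon>0$. The set
$$C=\{c\in Z:\ \Phi(c,z(t))\ge V(z(t))-\varepsilon\}$$
is closed and convex. By uniform continuity of $\Phi$, there is $\eta>0$ such that $\mathrm{BR}(z')\subset C$ for all $z'\in Z$ with $\|z'-z(t)\|\le\eta$.

Take $0\le s<t$ with $D(t-s)<\eta$. For small $\delta$ in our sequence, every $c_k$ used on $[s,t]$ is a best response to a point within $\eta$ of $z(t)$, and so lies in $C$. By Lemma 1(a), the average $m_\delta(s,t)$ associated with $z_\delta$ lies in $C$. Letting $\delta\to0$ gives $m(s,t)\in C$, and then Lemma 1(b) gives $z(t)+\dot z(t)\in C$. Since $\varepsilon$ is arbitrary, $z(t)+\dot z(t)\in\mathrm{BR}(z(t))$. □

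**4. Convergence.**

**4.1. Trajectories.**

*Proof of the Theorem, part (ii).* Let $z$ be a solution, $0\le s<t$ and $c\in\mathrm{BR}(z(t))$. By (5), the convexity of $\Phi(c,\cdot)$ and the bound $\Phi(c,z(s))\le v(s)$,
$$v(t)=\Phi(c,z(t))\le\lambda v(s)+(1-\lambda)\,\Phi(c,m(s,t)).$$
As $\lambda=e^{s-t}$, this says
$$\frac{e^tv(t)-e^sv(s)}{e^t-e^s}\le\Phi(c,m(s,t)). \tag{6}$$
At almost every $t$, both $z$ and $v$ are differentiable (Lemma 2) and we may take $c=z(t)+\dot z(t)$. Let $s\uparrow t$ in (6). Then $m(s,t)\to c$ by Lemma 1(b), and hence
$$v(t)+\dot v(t)\le\Phi(c,c)=0.$$
This is (3).

In particular $\dot v\le0$ almost everywhere. By Lemma 2,
$$v(s)-v(t)=\int_s^t|\dot v(r)|\,dr \tag{7}$$
whenever $[s,t]\subset(0,\infty)\setminus F$. Continuity of $v$ and monotone convergence extend (7) to intervals that meet $F\cup\{0\}$ only at their endpoints. By addition, it holds for all $0\le s<t$. Thus $\dot v$ is integrable on $[0,\infty)$, and $v$ is absolutely continuous. Now (3) shows that $e^tv(t)$ is nonincreasing, which gives (4).

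A solution exists by (i), so (4) yields $\min A-\max B=\min V=0$. Hence the game has a value, and $S=\{V=0\}=\operatorname{Argmax}B\times\operatorname{Argmin}A$ is nonempty. Finally, given $\varepsilon>0$, the function $V$ is bounded below by some $\eta>0$ on the compact set $\{z\in Z: d(z,S)\ge\varepsilon\}$. By (4), every solution lies outside this set as soon as $e^{-t}\max V<\eta$. □

**4.2. Remarks.** The proof is complete. We add two observations on what it uses.

*1. Lemma 2 is needed only for the absolute continuity of $v$.* Let $M=\max\Phi$. Inequality (6), which holds for all $s<t$, shows that $g(t)=e^t(v(t)-M)$ is nonincreasing. So $v$ is differentiable almost everywhere, and (3) follows from (6) as above. Then $\dot g(t)\le-Me^t$ almost everywhere. Lebesgue's inequality $g(t)-g(0)\le\int_0^t\dot g$ for nonincreasing functions now gives (4). Thus the exponential decay along a given solution rests on Lemma 1 and (6) alone.

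*2. The product structure of $Z$ is used only to describe the value and the saddle points.* Let $Z\subset\mathbb R^n$ be any nonempty compact convex set. Let $\Phi:Z\times Z\to\mathbb R$ be continuous, concave in the first variable, convex in the second, and zero on the diagonal. Define $V$ and $\mathrm{BR}$ from $\Phi$ as in section 2. For the inclusion $z+\dot z\in\mathrm{BR}(z)$, the proofs of existence, absolute continuity, (3), (4) and uniform attraction to $\{V=0\}$ apply without change.
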